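# How Much Should a Muse Explore? Regret exponents for a human expert and AI team

Claude

*Autonomous unpublished manuscript*

**Abstract.** In BO-Muse, an exploitative human expert and an explorative GP-UCB agent each propose one experiment per batch, and the batch is scored by the better of the two. We ask whether this team can outperform every optimizer working alone, including one that has the expert's model. Suppose the objective is drawn from the expert's Matérn prior of smoothness $\nu>2$, while the AI uses smoothness $\lambda\le\nu$ and exploration parameter $s^b$ in batch $s$. We determine for which $b$ the team is polynomially faster than the solo limit $\sqrt S$, and find the exact regret exponent throughout that range. The ideal amount of exploration is an explicit power of $s$ and gives regret $S^{1/\nu+o(1)}$. However, when the dimension satisfies $d(\lambda-2)>4\lambda$, the exponent jumps before this optimum is reached, and adaptive or randomized schedules cannot recover the loss.

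## 1 Introduction

Bayesian optimization (BO) chooses expensive experiments using a Gaussian process (GP) model. A domain expert often has a better model than the algorithm but cannot write it down. The BO-Muse framework of Gupta et al. (2023) leaves that model with the expert. In each batch the expert proposes one design, an AI "muse" proposes another, and both see both results. Because experts tend to exploit, the muse runs GP-UCB with an enlarged exploration parameter.

Gupta et al. describe the team as faster than either member alone. Their theorem bounds its regret by a generalized mean of the members' separate bounds, and such a mean is never below the smaller of the two. They also leave open how much the muse should explore. Their bound moves towards the better member's as exploration increases, yet a purely exploring muse performs poorly in their experiments.

We ask a stronger question: *can this team be polynomially faster than any single optimizer, and how does the answer depend on the muse's exploration?* We keep the protocol and the regret of BO-Muse, and allow the two members different kernels. Our contributions are:

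- **The regret exponent of the team.** We give it as a function of the exploration schedule, the two smoothness parameters and the dimension. The upper and lower bounds match whenever the team beats $\sqrt S$ (Theorem 1).
- **The ideal trade-off.** In low dimension we identify the unique best power-law schedule. Both less and more exploration lose a power of $S$ (Corollary 1).
- **A barrier for GP-UCB muses.** Above an explicit dimension no schedule is optimal, and we determine the best exponent that remains available (Theorem 2).

## 2 Background

### 2.1 Human machine partnerships

Batches that combine exploitation with exploration appear in GP-UCB-PE (Contal et al., 2013) and, without noise, in EXPLOIT+ (Kim and Sanz-Alonso, 2024). Vakili et al. (2021) and Kim, Hong and Lee (2026) bound the regret of the posterior mean maximizer under space-filling exploration. Their guarantees for noisy data are worst-case over a ball in a reproducing kernel Hilbert space (RKHS), and decay no faster than $s^{-1/2}$ per recommendation. All these methods use one kernel. In BO-Muse, one model decides where to explore and a different model draws the conclusions.

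### 2.2 Bayesian Optimization

GP-UCB is due to Srinivas et al. (2010). For objectives drawn from a smooth prior, Scarlett (2018) showed that the optimal regret in one dimension is $\sqrt S$ up to logarithms. Iwazaki (2025) proved that GP-UCB attains this order when $\nu^2\ge2\nu+d$, by localizing the information gain near the maximizer. We use that idea, together with the partitioning idea of Janz et al. (2020). Wang and Zhang (2023) showed that polynomial optimism increases the worst-case regret of GP-UCB itself. We study its effect on a partner.

The rate $s^{-(\nu-1)/\nu}$ is the classical optimal error for maximizing a $\nu$-smooth function with a nondegenerate peak (Chen, 1988; Polyak and Tsybakov, 1990; Belitser et al., 2012). It is also known that optimization error and cumulative regret compete (Bubeck et al., 2011; Shamir, 2013). We claim no novelty for these benchmarks, and prove the versions we need for completeness. To our knowledge, the exponent produced by a GP-UCB muse and the barrier in high dimension are new, even when the two kernels coincide.

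## 3 The Human Optimization Model

Let $\mathbb X=[0,1]^d$. Following Gupta et al., hats refer to the human and breves to the AI.

The expert has a Matérn kernel $\hat K$ of smoothness $\nu>2$. The expert's model is correct, meaning that the objective is $f\sim{\rm GP}(0,\hat K)$. Observations have independent Gaussian noise of known variance, which we scale to $1$. With posterior mean $\hat\mu_{s-1}$ and standard deviation $\hat\sigma_{s-1}$, the expert proposes

$$\hat x_s\in\operatorname*{argmax}_{x\in\mathbb X}\ \hat\mu_{s-1}(x)+\hat\beta_s^{1/2}\hat\sigma_{s-1}(x),\qquad 0\le\hat\beta_s\le s^{o(1)}.\tag{1}$$

This includes a fully entrenched expert ($\hat\beta_s=0$) and an expert using the usual logarithmic schedule.

## 4 Framework

The maximizer $x^\star$ of $f$ is almost surely unique. Write $\Delta(x)=f(x^\star)-f(x)$. The regrets of the team and of the expert are

$$R_S=\sum_{s\le S}\min\{\Delta(\hat x_s),\Delta(\breve x_s)\},\qquad \hat R_S=\sum_{s\le S}\Delta(\hat x_s).$$

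**All regret statements hold almost surely on the event that $x^\star$ is interior to $\mathbb X$.** This event has positive probability. Terms $o(1)$ may depend on the realized run.

### 4.1 The BO-Muse Algorithm

The AI has a Matérn kernel $\breve K$ of smoothness $\lambda\in(0,\nu]$. The amplitudes and lengthscales of both kernels are arbitrary and fixed. In batch $s$:

1. The AI proposes $\breve x_s\in\operatorname{argmax}_{x\in\mathbb X}\ \breve\mu_{s-1}(x)+\breve\beta_s^{1/2}\breve\sigma_{s-1}(x)$.
2. The expert proposes $\hat x_s$ according to (1).
3. Both experiments are run, and both members update on both results.

Schedules may depend on past data and on independent randomness. Call a positive schedule $\breve\beta_s$ *admissible* if, almost surely, for all large $s$,

$$|f(x)-\breve\mu_{s-1}(x)|\le\tfrac23\breve\beta_s^{1/2}\breve\sigma_{s-1}(x)\qquad\text{for all }x\in\mathbb X.\tag{2}$$

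This says that the muse over-explores, as BO-Muse intends. Define

$$q=\frac{2\lambda}{2\lambda+d},\qquad \kappa=\frac4q-d,$$

and let $\breve\gamma_s$ be the AI's maximum information gain over $s$ batches.

**Proposition 1.** *We have $\breve\gamma_s=s^{1-q+o(1)}$. A schedule is admissible if either*

1. *$\breve K=\hat K$ and $\breve\beta_s\ge\ln^2s$ for large $s$, or*
2. *$\lambda<\nu$ and $\breve\beta_s\ge5\breve\gamma_s$ for large $s$.*

Thus $\breve\beta_s=s^b$ is admissible for every $b>0$ in the first case and every $b>1-q$ in the second. The schedule of Gupta et al., with the exact information gain and a constant norm bound, is $(7+o(1))\breve\gamma_s$. It is admissible in both cases and has $b=1-q$.

### 4.2 Convergence and Regret Bounds

We first record the two benchmarks.

**Proposition 2.** *Any optimizer that runs one experiment per round has regret at least $S^{1/2-o(1)}$. Any strategy with a fixed number of experiments per batch has $R_S\ge S^{1/\nu-o(1)}$.*

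For $b>0$, define

$$a=a(b)=\begin{cases}\min\left\{\dfrac{1-b}4,\ \dfrac{1-b/q}{\kappa}\right\}&b<q,\ \kappa>0,\\[2mm] \dfrac{1-b}4&b<q,\ \kappa\le0,\\[2mm] 0&b\ge q,\end{cases}$$

and

$$e(b)=\begin{cases}\dfrac{d+2-2d(\nu-1)a}{2\nu+d}&a<\frac1{2\nu},\\[2mm] 2a&a\ge\frac1{2\nu},\ \kappa\ge2,\\[1mm] \min\left\{2a,\ 1-\dfrac bq\cdot\dfrac{2\nu-2}{2\nu-\kappa}\right\}&a\ge\frac1{2\nu},\ \kappa<2.\end{cases}\tag{3}$$

**Theorem 1.** *Let $\breve\beta_s=s^{b+o(1)}$ be admissible, with $b>0$. If $\kappa\le0$, assume $b\ne q$. Then*

$$S^{\min\{e(b),\,1/2\}-o(1)}\le R_S\le\hat R_S\le S^{e(b)+o(1)}.$$

*In particular, the team improves on $\sqrt S$ by a power of $S$ if and only if $e(b)<1/2$. In that case $R_S=S^{e(b)+o(1)}$.*

All proofs are in the appendix. The case $b>q$ also covers pure exploration, where the AI maximizes $\breve\sigma_{s-1}$.

The intuition is as follows. The muse spreads its experiments over a neighbourhood of $x^\star$ of radius $\rho=s^{-a}$. The expert's regret is governed by the squared error in the *gradient* of $f$, which is $1/(s\rho^2)$ when $\rho$ is small. Widening the neighbourhood therefore helps until $\rho=s^{-1/(2\nu)}$. Beyond that radius, most experiments are too distant to inform the gradient. The last line of (3) accounts for the muse's less frequent experiments outside the neighbourhood.

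### 4.3 Tuning Parameter Selection

The outcome of tuning depends on the sign of $\kappa$. Note that $\kappa>0$ exactly when $d(\lambda-2)<4\lambda$, which always holds for $d\le4$.

**Corollary 1.** *Suppose $\kappa>0$ and*

$$b^\star=q\Big(1-\frac\kappa{2\nu}\Big)=1-\frac2\nu-\frac d{2\lambda+d}\Big(1-\frac\lambda\nu\Big)$$

*is positive. An admissible schedule $s^{b+o(1)}$ with $b>0$ attains $R_S=S^{1/\nu+o(1)}$ if and only if $b=b^\star$.*

With a common kernel the ideal schedule is $\breve\beta_s=s^{1-2/\nu}$, and $e(b)=(1-b)/2$ for $b\le b^\star$. With a rougher AI kernel the ideal schedule is smaller. Whenever it is admissible, the resulting rate is set by the *expert's* smoothness.

In high dimension the optimum cannot be reached.

**Theorem 2.** *Suppose $d(\lambda-2)>4\lambda$, that is, $\kappa<0$. Every admissible schedule, even an adaptive, randomized or non-monotone one, satisfies*

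$$R_S\ge S^{e_0-o(1)},\qquad e_0=\min\left\{\frac d{4\lambda+2d},\ \frac{2-\kappa}{2\nu-\kappa}\right\}>\frac1\nu.$$

*If $\breve K=\hat K$, the bound holds for every schedule $\breve\beta_s\ge0$, and $e_0=d/(4\nu+2d)$.*

Since $e(b)\to e_0$ as $b\uparrow q$, the exponent $e_0$ is sharp whenever these schedules are admissible. By Proposition 1, this holds if $\breve K=\hat K$, or if $\lambda<\nu$ and $d<2\lambda$.

As $b$ crosses $q$, the exponent jumps from $e_0$ to at least $\min\{\frac12,\frac{d+2}{2\nu+d}\}$. An exploration bonus large enough to reach the ideal radius also makes the whole domain attractive, and the muse spends its budget far from $x^\star$.

This barrier belongs to the GP-UCB rule. A muse that perturbs the expert's last design on a random scale avoids it. Multi-scale perturbation is familiar from derivative-free search (for example, Golovin et al., 2020).

**Proposition 3.** *In batch $s\ge2$, let the AI draw $j$ uniformly from $\{0,\dots,\lceil\log_2s\rceil\}$, and then draw $\breve x_s$ uniformly from $\{x\in\mathbb X:\|x-\hat x_{s-1}\|_\infty\le2^{-j}\}$. Then $R_S=S^{1/\nu+o(1)}$ in every dimension.*

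## 5 Examples

The table gives regret exponents computed from Theorem 1. Rows with $\lambda=\nu$ use a common kernel. Every solo optimizer has exponent at least $1/2$.

| $d$ | $\lambda$ | $\nu$ | Schedule $7\breve\gamma_s$ | Pure exploration | Ideal schedule | $b^\star$ |
|---|---|---|---|---|---|---|
| 1 | 5/2 | 5/2 | 5/12 | 1/2 | **2/5** | 1/5 |
| 1 | 3/2 | 9/2 | 4/13 | 3/10 | **2/9** | 7/18 |
| 2 | 9/2 | 9/2 | 9/22 | 4/11 | **2/9** | 5/9 |

In each row the original schedule already beats every solo optimizer, but it explores too little by a power of $s$.

For an example of the barrier, take a common kernel with $\nu=9/2$ and $d=10$. The best exponent approachable with a GP-UCB muse is $5/19$, whereas Proposition 3 gives $2/9$. The exponent tends to $5/19$ as $b\uparrow9/19$, and is at least $1/2$ for every $b>9/19$.

## 6 Conclusion

A GP-UCB muse can make an entrenched expert polynomially faster than any optimizer working alone. It does so by sampling at the distance from the optimum that best reveals the gradient to the expert. Below an explicit dimension, a power-law schedule selects this distance. Above that dimension, the muse needs a different acquisition rule.

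## A Appendix

### A.1 Mathematical Preliminaries

Distances between points use the supremum norm, so a ball $B(x,h)$ is a cube of radius $h$. Constants $c,C>0$ may depend on $d$, the kernels and $f$. We write $U\lesssim V$ for $U\le n^{o(1)}V$, where $n$ (or $s$) is the current number of batches and the $o(1)$ is uniform in points and radii.

The RKHS of a Matérn kernel of smoothness $\alpha$ is the Sobolev space $H^{\alpha+d/2}(\mathbb R^d)$, with an equivalent norm. The paths of $f$ are locally Hölder of every order below $\nu$ (Da Costa et al., 2023), and in particular are $C^2$.

Let $x_1,x_2,\dots$ list the designs in the first $n$ batches. For either kernel, set

$$Q_n(g)=\|g\|_{\mathcal H}^2+\sum_ig(x_i)^2.$$

The posterior variance of a bounded linear functional $\ell$ is $\sup\{\ell(g)^2:Q_n(g)\le1\}$. Consequently variances decrease with $n$, and $cn^{-1/2}\le\sigma_n\le C$. Since $\lambda\le\nu$, we also have

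$$\hat\sigma_n\le C\breve\sigma_n.\tag{4}$$

For the expert's kernel define

$$D_n(x,x')=\sup_{\hat Q_n(g)\le1}|g(x)-g(x')|,\qquad G_n(x)=\sup_{\hat Q_n(g)\le1}|\nabla g(x)|.$$

Suggestions depend on $f$ only through the data. Hence, given the past and the suggestions of batch $s$, the law of $f$ is the expert's posterior after $s-1$ batches.

**Lemma 1.** *Almost surely $\Delta(x)\ge c|x-x^\star|^2$ on $\mathbb X$. If $x^\star$ is interior, then also $|\nabla f(x)|\le C|x-x^\star|$ and $\Delta(x)\le C|x-x^\star|^2$.*

*Proof.* We use a standard genericity argument (compare Drusvyatskiy and Lewis, 2011). The function $H(v)=\max_{\mathbb X}(f(x)+v\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $v$ there are $z$ and $C$ such that $H(v+w)\le H(v)+z\cdot w+C\|w\|_2^2$ for all $w$. Taking $w=(x-z)/(2C)$ gives

$$f(x)+v\cdot x\le H(v)-\|x-z\|_2^2/(4C).$$

By Fubini's theorem, there is a fixed $v$ for which $f+v\cdot x$ has this quadratic growth almost surely. On $\mathbb X$ the function $v\cdot x$ agrees with an element of $\hat{\mathcal H}$, so the Cameron–Martin theorem transfers the property to $f$. The remaining claims follow from $\nabla f(x^\star)=0$. ∎

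**Lemma 2.** *Consider a Matérn RKHS of smoothness $\alpha$, and let $h\le1$.*

*(a) For fixed $\varphi\in C_c^\infty$, we have $\|\varphi((\cdot-x)/h)\|_{\mathcal H}\le Ch^{-\alpha}$.*

*(b) If $\|g\|_{\mathcal H}\le1$, then on any cube of radius $h$ there is a polynomial $p$ of degree at most $\lfloor\alpha\rfloor$ with $|g-p|\le Ch^\alpha$. If $\alpha>1$, then also $|\nabla(g-p)|\le Ch^{\alpha-1}$.*

*Proof.* Part (a) is a change of variables in the Fourier integral.

For (b), split $g$ at frequency $1/h$. By Cauchy–Schwarz, derivatives of order $j<\alpha$ of the high-frequency part are at most $Ch^{\alpha-j}$. The same bound holds for derivatives of order $j=\lfloor\alpha\rfloor+1$ of the low-frequency part. Take $p$ to be the Taylor polynomial of the low-frequency part. ∎

Fix a smooth bump $\psi$ supported in $(-1,1)^d$, with $0\le\psi\le1$ and $\psi(0)=1$.

### A.2 Notes on the Posterior Variance

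The number of experiments the AI needs to reach accuracy $\tau$ on a cube of radius $h$ is described by

$$M(h,\tau)=\tau^{-2}\big(1+h^d\tau^{-d/\lambda}\big)=\tau^{-2}+h^d\tau^{-2/q}.$$

We will often use the identity

$$M\big(h,h^2/\sqrt\beta\big)=\beta h^{-4}+\beta^{1/q}h^{-\kappa}.\tag{5}$$

**Lemma 3.** *Fix a cube of radius $h$. The number of suggestions $z$ in this cube, made in batches $s\le n$, with $\breve\sigma_{s-1}(z)\ge\tau$ is $\lesssim M(h,\tau)$.*

*Proof.* We may assume $n^{-1/2}\le\tau\le C$ and count each member separately. Put $m=\lceil A\tau^{-2}\ln(2+1/\tau)\rceil$, with $A$ a large constant. Cover the cube by at most $(1+h/w)^d$ cells of radius $w=m^{-1/(2\lambda)}$. It suffices to show that each cell contains fewer than $m$ of the counted suggestions.

Suppose a cell with centre $x_0$ contains $z_1,\dots,z_m$, in order of time. Let $\phi(x)$ be the vector of monomials of degree at most $\lfloor\lambda\rfloor$ in $(x-x_0)/w$, and set

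$$V_i=I+\sum_{j<i}\phi(z_j)\phi(z_j)^{\rm T}.$$

Take any $g$ with $\breve Q(g)\le1$ for the data available when $z_i$ is chosen. By Lemma 2, $g=\theta^{\rm T}\phi+O(m^{-1/2})$ on the cell. Here $|\theta|\le C$ because $g$ is bounded. It follows that $\theta^{\rm T}V_i\theta\le C$, and hence

$$\tau^2\le C\phi(z_i)^{\rm T}V_i^{-1}\phi(z_i)+C/m.$$

The first term is at most $C\ln(\det V_{i+1}/\det V_i)$. Summing over $i$ gives $m\tau^2\le C\ln(2m)$, which is false for large $A$. ∎

**Lemma 4.** *Every cube of radius $h\le1$ contains a point $y$ with $\breve\sigma_n(y)\ge c(h^d/n)^{q/2}$.*

*Proof.* Put $w=(h^d/n)^{1/(2\lambda+d)}$. For uniformly random $y$ in the cube, $B(y,w)$ contains on average at most $2n(w/h)^d=2w^{-2\lambda}$ designs. For some $y$, the bump $\psi((\cdot-y)/w)$ therefore has $\breve Q_n\le Cw^{-2\lambda}$. This gives $\breve\sigma_n(y)\ge cw^\lambda$. ∎

The next lemma connects the two kernels. It turns the AI's certainty about values into the expert's certainty about gradients.

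**Lemma 5.** *There is an integer $k=k(\nu,d)$ with the following property. Let $B\subset\mathbb X$ be a cube of radius $h$. Suppose either that*

*(a) each of the $k^d$ congruent subcubes of $B$ contains at least $m$ designs, or that*

*(b) $\breve\sigma_n\le\tau$ on $B$, and $m=M(h,\tau)$.*

*Then $G_n^2\le C\big(h^{2\nu-2}+1/(h^2m)\big)$ on $B$.*

*Proof.* Let $\hat Q_n(g)\le1$. Take $p$ from Lemma 2 and put $P=\max_B|p|$. Markov's polynomial inequality gives $|\nabla p|\le CP/h$ on $B$. It therefore suffices to show

$$P\le C(h^\nu+m^{-1/2}).$$

(a) If $k$ is large, then $|p|\ge P/2$ throughout some subcube. That subcube contains a design at which $|g|\le m^{-1/2}$, which proves the bound.

(b) Put $w=A\tau^{1/\lambda}$, with $A$ a large constant. If $h\le kw$, then $m\le C\tau^{-2}$, and (4) gives $|g|\le C\tau$ on $B$. This suffices.

If $h>kw$, test $\breve\sigma_n(y)\le\tau$ against the bump $\psi((\cdot-y)/w)$, for $y\in B$. Its squared $\breve{\mathcal H}$-norm is at most $1/(2\tau^2)$ when $A$ is large. Hence the open cube of radius $w$ about $y$ contains at least $1/(2\tau^2)$ designs. Each subcube of $B$ contains $\lfloor h/(kw)\rfloor^d$ disjoint such cubes, and so at least $cM(h,\tau)$ designs. Now apply (a). ∎

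### A.3 Confidence Bounds

**Lemma 6.** *Almost surely, for large $s$, we have $|f-\hat\mu_{s-1}|\le C\sqrt{\ln s}\,\hat\sigma_{s-1}$ on $\mathbb X$. Moreover, every $z$ chosen by a rule of the form (1) satisfies*

$$\Delta(z)\lesssim\hat\sigma_{s-1}(z)+\hat\sigma_{s-1}(x^\star),\tag{6}$$

$$\Delta(z)\lesssim\sup_{y\in[z,x^\star]}G_{s-1}(y)^2+s^{-2}.\tag{7}$$

*Proof.* Let $\eta=f-\hat\mu_{s-1}$. Apply Gaussian tail bounds to the values and pairwise differences of $\eta$ on a grid of mesh $s^{-4}$, and use Borel–Cantelli.

The functions $f$, $\hat\sigma_{s-1}$ and $D_{s-1}$ are $C$-Lipschitz. The RKHS norm of $\hat\mu_{s-1}$ is at most the Euclidean norm of the observations, so its Lipschitz constant is $O(\sqrt s)$. Extending from the grid gives the first claim, and also

$$|\eta(x)-\eta(x')|\le C\sqrt{\ln s}\,D_{s-1}(x,x')+s^{-2}\qquad\text{for all }x,x'\in\mathbb X.$$

By (1),

$$\hat\mu_{s-1}(x^\star)-\hat\mu_{s-1}(z)\le\hat\beta_s^{1/2}\big(\hat\sigma_{s-1}(z)-\hat\sigma_{s-1}(x^\star)\big)\le\hat\beta_s^{1/2}D_{s-1}(z,x^\star).$$

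Thus $\Delta(z)\lesssim D_{s-1}(z,x^\star)+s^{-2}$, which gives (6). Lemma 1 gives $D_{s-1}(z,x^\star)\le C\sqrt{\Delta(z)}\sup_{[z,x^\star]}G_{s-1}$, and (7) follows. ∎

**Proof of Proposition 1.** The information gain of a sequence is comparable to the sum of its successive posterior variances. The proofs of Lemmas 3 and 4 apply to such sequences. Summing Lemma 3 over dyadic $\tau\ge s^{-q/2}$ gives $\breve\gamma_s\lesssim s^{1-q}$. Choosing each point by Lemma 4 gives $\breve\gamma_s\ge cs^{1-q}$.

Case 1 follows from Lemma 6.

For case 2, choose $\lambda<\lambda'<\nu$ and $h=s^{-1/(2\lambda+d)}$. Cut $f$ off smoothly outside $\mathbb X$ and apply a smooth low-pass filter at frequency $1/h$. By the regularity of the paths, the result $f_h$ satisfies

$$\sup_{\mathbb X}|f-f_h|\le Ch^{\lambda'},\qquad\|f_h\|_{\breve{\mathcal H}}\le C\big(1+h^{\lambda'-\lambda-d/2}\big).$$

Split the error $f-\breve\mu_{s-1}$ into three parts.

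- The part due to $f_h$ is at most $\|f_h\|_{\breve{\mathcal H}}\breve\sigma_{s-1}$.
- The part due to $f-f_h$ is at most $C\sqrt s\,h^{\lambda'}\breve\sigma_{s-1}$. This uses $\breve\sigma_{s-1}\ge cs^{-1/2}$ and the fact that the prediction weights have Euclidean norm at most $\breve\sigma_{s-1}$, as in Bogunovic and Krause (2021).
- The part due to noise is at most $\sqrt{2\breve\gamma_s+2\ln(1/\delta)}\,\breve\sigma_{s-1}$, for all $s$ and $x$, with probability at least $1-\delta$. This is the self-normalized inequality of Abbasi-Yadkori (2012).

The first two multipliers are $o(h^{-d/2})=o(\sqrt{\breve\gamma_s})$. Since $\sqrt2<\frac23\sqrt5$ and $\delta$ is arbitrary, (2) follows. ∎

In any batch where (2) holds, the AI's rule implies

$$\Delta(\breve x_s)+\tfrac13\breve\beta_s^{1/2}\breve\sigma_{s-1}(x)\le\Delta(x)+\tfrac53\breve\beta_s^{1/2}\breve\sigma_{s-1}(\breve x_s)\qquad\text{for all }x\in\mathbb X.$$

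We use two consequences:

$$\Delta(\breve x_s)\le2\breve\beta_s^{1/2}\breve\sigma_{s-1}(\breve x_s),\tag{8}$$

$$\breve\sigma_{s-1}(x)\le3\breve\beta_s^{-1/2}\Delta(x)+5\breve\sigma_{s-1}(\breve x_s).\tag{9}$$

For $b>q$ the proof of Theorem 1 needs only (9), which pure exploration satisfies with $\breve\beta_s=\infty$.

### A.4 The Regret Upper Bound

Under the assumptions of Theorem 1, put

$$\beta=n^{\min\{b,q\}},\qquad\rho=n^{-a},\qquad\tau_n=\rho^2/\sqrt\beta.$$

By the definition of $a$,

$$\max\{\beta\rho^{-4},\ \beta^{1/q}\rho^{-\kappa}\}=n,\qquad\text{so}\qquad n\le M(\rho,\tau_n)\le2n.\tag{10}$$

**Lemma 7.** *For all $x\in\mathbb X$, we have $\breve\sigma_n(x)\lesssim(\rho^2+|x-x^\star|^2)/\sqrt\beta$.*

*Proof.* Fix a small $\varepsilon>0$. For $\tau\ge n^\varepsilon\tau_n$, count the batches $s\in(n/2,n]$ with $\breve\sigma_{s-1}(\breve x_s)\in[\tau,2\tau)$.

If $b\ge q$, then Lemma 3 and (10) show that the count is $\lesssim M(1,\tau)\le2n^{1-2\varepsilon}$.

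If $b<q$, put $h=\min\{1,(\tau\sqrt\beta)^{1/2}\}$. Since $a>0$ and $\varepsilon$ is small, $h\ge n^{\varepsilon/2}\rho$. By (8) and Lemma 1, the counted suggestions lie within distance $\lesssim h$ of $x^\star$. By Lemma 3 and (5), their number is

$$\lesssim\beta h^{-4}+\beta^{1/q}h^{-\kappa}.$$

The first term is at most $n^{1-2\varepsilon}$. The second is at most $n^{1-\kappa\varepsilon/2}$ if $\kappa>0$, and at most $n^{b/q}$ otherwise.

In all cases the counts, summed over the $O(\ln n)$ dyadic values of $\tau$, total $o(n)$. Hence some $s\in(n/2,n]$ has $\breve\sigma_{s-1}(\breve x_s)<n^\varepsilon\tau_n$. Apply (9) in this batch, and use $\breve\sigma_n\le\breve\sigma_{s-1}$ and Lemma 1. As $\varepsilon$ is arbitrary, the claim follows. ∎

**Proof of the upper bound in Theorem 1.** Let $z=\hat x_{n+1}$. By (4), (6) and Lemmas 1 and 7,

$$|z-x^\star|^2\lesssim(\rho^2+|z-x^\star|^2)/\sqrt\beta.$$

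Since $\beta$ is a positive power of $n$, this gives $|z-x^\star|=o(\rho)$.

For any $h\le1$, each point of $[z,x^\star]$ is therefore the centre of a cube of radius $ch$ inside $\mathbb X$. On that cube $\breve\sigma_n\lesssim\max\{\rho,h\}^2/\sqrt\beta$. Lemma 5(b) and (7) yield

$$\Delta(z)\lesssim h^{2\nu-2}+\frac1{h^2M\big(h,\max\{\rho,h\}^2/\sqrt\beta\big)}+n^{-2}.$$

We use three choices of $h$.

- If $a<1/(2\nu)$, take $h=(\rho^d/n)^{1/(2\nu+d)}\le\rho$. By (10), $M(h,\tau_n)\ge(h/\rho)^dn=h^{-2\nu}$. Thus $\Delta(z)\lesssim h^{2\nu-2}=n^{e(b)-1}$.
- If $a\ge1/(2\nu)$, take $h=\rho$. Then $\Delta(z)\lesssim n^{2a-1}$.
- If $a\ge1/(2\nu)$ and $\kappa<2$, we may also take $h_1=n^{-b/(q(2\nu-\kappa))}$, which solves $\beta^{1/q}h_1^{-\kappa}=h_1^{-2\nu}$. We have $h_1\ge\rho$, because $\beta^{1/q}\rho^{-\kappa}\le n\le\rho^{-2\nu}$. By (5), $\Delta(z)\lesssim h_1^{2\nu-2}$.

Comparing with (3), we obtain $\Delta(\hat x_{n+1})\lesssim n^{e(b)-1}$ in every case. Here $e(b)>0$, so summing over $n$ proves the bound. ∎

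### A.5 The Regret Lower Bounds

Define the local second moment of the designs in the first $n$ batches by

$$J_n(h)=\sum_{i:\,|x_i-x^\star|\le h}|x_i-x^\star|^2.$$

The link between dispersion of the design and information about a slope is familiar from dynamic pricing (Keskin and Zeevi, 2014). We need a local, pathwise form of it.

**Lemma 8.** *Consider any strategy with a fixed number of experiments per batch. Along $n=2^j$,*

$$R_n\big(h^{2-2\nu}+J_n(h)+R_n\big)\gtrsim n\qquad\text{for all }h\le1,\tag{11}$$

$$\sum_{s\le n}\hat\sigma_{s-1}(x^\star)\lesssim\sqrt n+R_n.\tag{12}$$

*Proof.* Call a batch $s\in(n/2,n]$ *regular* if, at each of its suggestions, every partial derivative of $f$ has absolute value at least $j^{-2}$ times its posterior standard deviation before the batch. These derivatives are conditionally Gaussian, so a batch is irregular with probability $O(j^{-2})$. By Markov's inequality and Borel–Cantelli, at most $n/8$ of these batches are irregular for all large $j$.

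At most $n/8$ batches have regret above $8R_n/n$. This leaves at least $n/4$ regular batches in $(n/2,n]$ with regret at most $8R_n/n$. Let $Z$ list their best suggestions. By regularity and Lemma 1, every $z\in Z$ satisfies

$$|z-x^\star|^2\le CR_n/n,\qquad G_n(z)^2\le Cj^4|\nabla f(z)|^2\lesssim R_n/n.\tag{13}$$

To prove (11), fix $z\in Z$ and take

$$g(x)=(x-z)_1\,\psi\big(2(x-z)/h\big),$$

where the subscript denotes the first coordinate. Then $\partial_1g(z)=1$, and $\|g\|_{\hat{\mathcal H}}^2\le Ch^{2-2\nu}$ by Lemma 2.

If $|z-x^\star|\le h/2$, then $\sum_ig(x_i)^2\le2J_n(h)+Cn|z-x^\star|^2$. Otherwise the sum is at most $Cnh^2\le Cn|z-x^\star|^2$. In both cases

$$\hat Q_n(g)\le C\big(h^{2-2\nu}+J_n(h)+R_n\big).$$

Now $1\le G_n(z)^2\hat Q_n(g)$ and (13) give (11).

To prove (12), let $\hat Q_n(g)\le1$. Some $z\in Z$ has $|g(z)|\le2/\sqrt n$. The second derivatives of $g$ are bounded by $C$, because $\nu>2$. Taylor expansion at $z$ and (13) give

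$$\hat\sigma_n(x^\star)\lesssim n^{-1/2}+R_n/n.$$

Sum this over dyadic blocks, using that $\hat\sigma_n$ decreases and $R_n$ increases. ∎

Since $R_n$ increases, it suffices to prove lower bounds along $n=2^j$.

**Proof of Proposition 2.** With one experiment per round, $J_n(1)\le CR_n$, so (11) gives $R_n\gtrsim\sqrt n$. In general $J_n(h)\le Cnh^2$. Taking $h=n^{-1/(2\nu)}$ in (11) gives $R_n\gtrsim n^{1/\nu}$. ∎

**Lemma 9.** *Let $a,b>0$ be any numbers with $b+4a\le1$ and $b/q+\kappa a\le1$. Put $e=2a$ if $\kappa\ge2$, and $e=\min\{2a,\,1-\frac bq\frac{2\nu-2}{2\nu-\kappa}\}$ otherwise. Suppose that both suggestions $z$ in every sufficiently late batch $s$ satisfy*

$$\Delta(z)\lesssim s^{b/2}\breve\sigma_{s-1}(z)+\hat\sigma_{s-1}(x^\star).\tag{14}$$

*Then $R_n\gtrsim n^e$.*

*Proof.* Note that $e<1/2$. Choose $h$ with $h^{2-2\nu}=n^{1-e}$. By (11), it suffices to show that $J_n(h)\lesssim n^{1-e}+R_n$.

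The finitely many early batches contribute a constant. Suggestions for which the second term of (14) is the larger contribute $\lesssim\sqrt n+R_n$, by (12) and Lemma 1. Suggestions within distance $n^{-a}$ of $x^\star$ contribute at most $2n^{1-2a}$.

Divide the remaining suggestions into $O(\ln n)$ shells $u/2<|z-x^\star|\le u$, with $n^{-a}\le u\le h$. In such a shell $\breve\sigma_{s-1}(z)\gtrsim u^2n^{-b/2}$. By Lemma 3 and (5), the shell contributes

$$\lesssim n^bu^{-2}+n^{b/q}u^{2-\kappa}.$$

The first term is at most $n^{1-2a}$, and so is the second if $\kappa\ge2$.

If $\kappa<2$, let $h_1=n^{-b/(q(2\nu-\kappa))}$. The definition of $e$ gives $h_1^{2-2\nu}\le n^{1-e}$, so $h\le h_1$. The second term is then at most $n^{b/q}h_1^{2-\kappa}=h_1^{2-2\nu}\le n^{1-e}$. ∎

**Proof of the lower bound in Theorem 1.** Suppose first that $a\ge1/(2\nu)$, so that $b<q$. The AI satisfies (14) by (8), and the expert satisfies it by (4) and (6). In view of (10), Lemma 9 gives the result.

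Now suppose that $a<1/(2\nu)$. We proceed in three steps.

*Step 1: $\tau_n=(\rho^d/n)^{q/2}$, and $\kappa>0$ unless $b>q$.* For $b\ge q$ this follows from the definitions and the assumption on $b$. Let $b<q$. If the first term in (10) equalled $n$, then $\tau_n=n^{-1/2}$. The second term would then be $n(\rho n^{1/(2\lambda)})^d$, which exceeds $n$ because $a<1/(2\lambda)$. This contradicts (10). So the second term equals $n$, which gives the formula and forces $\kappa>0$.

*Step 2: $\breve\sigma_{s-1}(\breve x_s)\gtrsim\tau_s$.* If $b>q$, Lemma 4 gives $y\in\mathbb X$ with $\breve\sigma_{s-1}(y)\ge c\tau_s$. Also $\breve\beta_s^{-1/2}\Delta(y)=o(\tau_s)$, so (9) proves the claim.

Otherwise, fix $\varepsilon>0$ and apply Lemma 4 to $B(x^\star,s^{-a-\varepsilon})$, which lies in $\mathbb X$ for large $s$. This gives a point $y$ with

$$\breve\sigma_{s-1}(y)\ge c\tau_ss^{-\varepsilon dq/2},\qquad\breve\beta_s^{-1/2}\Delta(y)\lesssim\tau_ss^{-2\varepsilon}.$$

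The condition $\kappa>0$ says that $dq/2<2$. So (9) gives $\breve\sigma_{s-1}(\breve x_s)\ge\tau_ss^{-2\varepsilon}$ for large $s$, and $\varepsilon$ is arbitrary.

*Step 3: bounding $J_n$.* Put $h=(\rho^d/n)^{1/(2\nu+d)}$. Then $h\ge\tau_n^{1/\lambda}$, because $\lambda\le\nu$. Since $\tau_s$ decreases, Step 2 and Lemma 3 show that the number of AI suggestions within distance $Ch$ of $x^\star$ is

$$\lesssim M(h,\tau_n)\le2h^d\tau_n^{-2/q}=2h^{-2\nu}.$$

Consider an expert suggestion within distance $h$ of $x^\star$. If it is the better suggestion in its batch, its contribution to $J_n(h)$ is at most $C$ times the batch regret. If it is not, then the AI's suggestion is within distance $Ch$ of $x^\star$, by Lemma 1. Hence

$$J_n(h)\lesssim R_n+h^{2-2\nu}=R_n+n^{1-e(b)}.$$

By (11), $R_n\gtrsim n^{\min\{e(b),1/2\}}$. ∎

### A.6 Proofs for Tuning Parameter Selection

**Proof of Corollary 1.** We have $(1-b^\star/q)/\kappa=1/(2\nu)$ and $b^\star\le1-2/\nu$. Hence $a(b^\star)=1/(2\nu)$ and $e(b^\star)=1/\nu$.

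For $b>b^\star$ we have $a<1/(2\nu)$, and the first line of (3) exceeds $1/\nu$. For $b<b^\star$ we have $a>1/(2\nu)$ and $b/q<1-\kappa/(2\nu)$, so every entry in the other two lines exceeds $1/\nu$. Since $1/\nu<1/2$, Theorem 1 completes the proof. ∎

**Proof of Theorem 2.** Consider a batch in which (2) holds. Lemma 4 and (9) give

$$cs^{-q/2}\le3\breve\beta_s^{-1/2}\max_{\mathbb X}\Delta+5\breve\sigma_{s-1}(\breve x_s).$$

Multiply by $\Delta(\breve x_s)$, and use (8) in the first term on the right. The exploration parameter cancels, leaving

$$\Delta(\breve x_s)\le Cs^{q/2}\breve\sigma_{s-1}(\breve x_s).$$

Thus the AI satisfies (14) with $b=q$, whatever its schedule. The expert satisfies (14) by (4) and (6).

Since $\kappa<0$, Lemma 9 applies with $b=q$ and $a=(1-q)/4$. It gives $R_n\gtrsim n^{e_0}$. The condition $\kappa<0$ is equivalent both to $d/(4\lambda+2d)>1/\lambda$ and to $(2-\kappa)/(2\nu-\kappa)>1/\nu$. Hence $e_0>1/\nu$.

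Now let $\breve K=\hat K$, with an arbitrary schedule. Late batches with $\breve\beta_s\ge\ln^2s$ satisfy (2), by Lemma 6. In all other batches the AI's rule has the form (1), so (6) applies. In either case (14) holds with $b=q$.

Finally, when $\lambda=\nu$ we have $q(2\nu-\kappa)=2\nu-4$, and $\kappa<0$ gives $q<1-2/\nu$. Therefore

$$\frac{2-\kappa}{2\nu-\kappa}=1-\frac{q(\nu-1)}{\nu-2}>\frac{1-q}2=\frac d{4\nu+2d}.\qquad∎$$

**Proof of Proposition 3.** The lower bound is Proposition 2. For the upper bound, suppose that for some $t\in[0,1/(2\nu)]$ we have $|\hat x_s-x^\star|\le s^{-t}$ for all large $s$. This holds for $t=0$. Put

$$\rho=n^{-t},\qquad h=\tfrac12(\rho^d/n)^{1/(2\nu+d)}\le\rho/2.$$

In each batch $s\in(n/2,n]$, the AI has probability at least $c/\ln n$ of choosing a cube of radius at most $C\rho$ that contains $\mathbb X\cap B(x^\star,2\rho)$. Fix a grid of mesh $h/k$, with $k$ as in Lemma 5. Given $f$ and the past, each grid cell inside $\mathbb X\cap B(x^\star,2\rho)$ is hit with probability $\gtrsim(h/\rho)^d$.

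The quantity $n(h/\rho)^d$ is of order $h^{-2\nu}$, a positive power of $n$. The Chernoff bound for adapted indicators, a union bound over cells and Borel–Cantelli show that each such cell receives $\gtrsim h^{-2\nu}$ designs.

Every point of $\mathbb X\cap B(x^\star,\rho)$ lies in a cube of radius $h$ inside $\mathbb X\cap B(x^\star,2\rho)$, and each of its $k^d$ subcubes contains a grid cell. Lemma 5(a) and (7) give $\Delta(\hat x_{n+1})\lesssim h^{2\nu-2}$. By Lemma 1,

$$|\hat x_{n+1}-x^\star|\lesssim h^{\nu-1}\le n^{-t-(\nu-2)/(2\nu+d)}.$$

We may therefore increase $t$ by a fixed amount, and reach $t=1/(2\nu)$ in finitely many steps. At that value $\Delta(\hat x_{n+1})\lesssim n^{1/\nu-1}$, and summing over $n$ completes the proof. ∎

### A.7 Discussion of Limitations

The acceleration concerns the batch regret of BO-Muse and the expert's own regret. The muse's experiments pay for it: when $e(b)<1/2$, inequality (11) with $h=1$ shows that their cumulative regret is at least $S^{1-e(b)-o(1)}$.

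When $e(b)>1/2$, we prove that the team has no polynomial advantage over $\sqrt S$, but we do not determine its exact exponent. This case occurs only when $d>2\nu-4$ and the muse explores beyond the ideal radius.

The results are asymptotic. They assume fixed kernels, a correct expert prior and an interior maximizer. They do not cover the evolving, misspecified expert of Gupta et al., or the plug-in estimates of information gain and norm used in their implementation.
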